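\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ex}[thm]{Example}
\newtheorem{defn}[thm]{Definition}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Fp}{\mathbb{F}_p}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\inj}{inj}
\begin{document}

\title{Deciding whether the number of solutions to a Constraint Satisfaction Problem is zero modulo a large prime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When counting modulo $k$ one can ask for the residue of the number of solutions, or only whether that residue is zero. In his classification of Generalised Satisfiability Problems modulo $k$, Faben asked whether the first task is harder than the second for any natural problem.

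We give such problems for every $k\geq 3$, in the form of homomorphisms to a fixed graph, and prove a matching lower bound on their size for large primes. Let $m(p)$ be the least value of $Q(2)$ over non-constant polynomials $Q$ with non-negative integer coefficients and no root modulo $p$. Let the prime $p$ be sufficiently large in terms of $q$. If $q<m(p)$, then for every constraint language on at most $q$ elements the zero test is in P or Mod$_p$P-complete, and is as hard as finding the residue. If $q\geq m(p)$, then some such language has a trivial zero test and a \#$_p$P-complete residue. Also, if a language on $q\geq3$ elements is on the hard side of the exact counting dichotomy, then its zero test is Mod$_p$P-complete for a set of primes of lower density at least $1/\lfloor\log_2(q-1)\rfloor$. This bound is sharp for infinitely many $q$.
\end{abstract}

\section{Introduction}

The complexity of counting modulo an integer $k$ was first studied through the decision class Mod$_k$P \cite{CH90,BG92}, in which the question is whether the number of solutions to an NP problem is non-zero modulo $k$. We call this question the \emph{zero test}. Faben \cite{Fab08} worked instead with the function class \#$_k$P, in which the residue itself must be found. He noted that artificial problems can have a residue which is harder than their zero test, and left open whether any natural problem does.

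The subject of \cite{Fab08} is Generalised Satisfiability, that is, Constraint Satisfaction Problems (CSPs) on a domain of two elements. For an odd prime $p$, Faben proved that counting modulo $p$ is easy when all the relations are affine, and \#$_p$P-complete otherwise. His reductions multiply the number of solutions by a unit modulo $p$, so they show that the zero test is hard as well. On two elements, then, the two notions of counting modulo a prime agree.

Later classifications concern the residue. Guo, Huang, Lu and Xia \cite{GHLX11} allowed weights on the Boolean domain. Following work including \cite{FJ15,GLS18}, Bulatov and Kazeminia \cite{BK22} classified counting homomorphisms to a fixed graph modulo a prime, and they have partial results for general CSPs \cite{KB25,BK25}. These papers use Turing reductions, which need not preserve the hardness of the zero test. For exact counting there is a dichotomy on every finite domain, due to Bulatov \cite{Bul13}. In the form given by Dyer and Richerby \cite{DR13}, the easy languages are the \emph{strongly balanced} ones.

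How far beyond two elements does the agreement between the two notions extend? For large primes we answer this exactly. Let $\Pol_q$ be the finite set of non-constant polynomials $Q$ with non-negative integer coefficients and $Q(2)\leq q$, and put
\[
m(p)=\min\{q : \text{some } Q\in\Pol_q \text{ has no root modulo } p\}.
\]
The members of $\Pol_4$ are $x$, $x+1$, $x+2$, $2x$ and $x^2$, so $m(p)\geq5$. The polynomials $x^2+1$, $x^2+2$ and $x^2+3$ give $m(p)=5$, $6$ and $7$ when $p\equiv3 \pmod 4$, $p\equiv5\pmod 8$ and $p\equiv17\pmod{24}$ respectively. The function $m$ is unbounded, since infinitely many primes split completely in any number field.

Theorem \ref{Main} states that, for primes $p$ above a bound depending only on $q$, the residue reduces to the zero test for every language on at most $q$ elements if $q<m(p)$. If $q\geq m(p)$, there is a graph on $m(p)$ vertices with a trivial zero test and a \#$_p$P-complete residue. In particular, the agreement extends to four elements for all but finitely many primes, and fails on five elements for half of all primes. Corollary \ref{Density} bounds the proportion of primes at which a single language can escape hardness of the zero test.

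The examples are elementary. The main work is the lower bound, which applies to relations of any arity. It says that every language on $q$ elements which is not strongly balanced can simulate $Q(\#\mathrm{SAT})$ modulo all large primes, for a single polynomial $Q\in\Pol_q$. The proof uses Nori's strong approximation theorem to implement the betweenness relation of a finite metric space, and then reads $Q$ from the factorisation of that relation. We give no explicit estimate of how large the primes must be, and the lower bound makes no claim about smaller primes.

\section{The classes \#$_k$P and Mod$_k$P}

\begin{defn}
The class \#$_k$P consists of the functions $x\mapsto f(x)\bmod k$, and the class Mod$_k$P of the languages $\{x: f(x)\not\equiv0\pmod k\}$, for $f\in$ \#P. Completeness refers to Turing reductions for \#$_k$P, as in \cite{Fab08}, and to many-one reductions for Mod$_k$P.
\end{defn}

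An oracle for a Mod$_k$P-complete language finds the residue of any $f\in$ \#P, by testing $f,f+1,\ldots,f+k-1$. So Faben's question is about individual problems, and not about the classes.

\begin{defn}
We write $f\leq_p g$ if there is a reduction from $f$ to $g$ which is parsimonious modulo $p$, that is, a polynomial time map $r$ with $f(x)\equiv g(r(x))\pmod p$ for all $x$. Rational values with denominators prime to $p$ are allowed.
\end{defn}

A \emph{constraint language} $\F$ is a finite set of relations on a finite domain $D$. An instance $I$ consists of variables and constraints, each of which applies a relation of $\F$ to a tuple of variables. We write $Z_\F(I)$ for the number of satisfying assignments. Regarding $I$ and $\mathbf D=(D,\F)$ as relational structures, this is the number $\hom(I,\mathbf D)$ of homomorphisms between them. The problem \#$_k$CSP($\F$) is to find $Z_\F(I)\bmod k$, and Mod$_k$CSP($\F$) is the corresponding zero test.

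\begin{defn}
A language $\F$ is strongly balanced if, for every relation $R(u,v,w)$ on tuples $u,v,w$ which is definable from $\F$ and equality by conjunction and existential quantification, any two rows of the matrix $A(u,v)=|\{w:R(u,v,w)\}|$ are proportional or orthogonal.
\end{defn}

\begin{thm}[\cite{Bul13,DR13}]\label{Exact}
If $\F$ is strongly balanced then $Z_\F$ is computable in polynomial time. Otherwise it is \#P-complete.
\end{thm}

In intermediate steps we allow rational-valued functions as constraints. Then $Z_\F(I)$ is the sum, over all assignments, of the product of the constraint values. A relation is identified with its indicator function.

\begin{defn}
A gadget is an instance with a list of variables called terminals, possibly with repetitions. Its function maps $(a_1,\ldots,a_r)$ to the total weight of the assignments which give the terminals these values. We say that $\F$ implements $g$ if $g$ is the function of a gadget, and that it implements $g$ modulo $p$ if $g$ is congruent to such a function.
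\end{defn}

Implemented functions are closed under products, identification of arguments and summation over an argument. If $\F$ implements $g$ modulo $p$ then $Z_{\{g\}}\leq_p Z_\F$: replace each constraint by the gadget, merging variables where a terminal is repeated. Faben remarks that implementations need only be correct modulo $k$, although exact ones suffice in his Section 4. We will use this freedom throughout.

\section{Preliminaries}

This section treats two families of base problems. The first supplies the examples. The second is the family from which all our hardness results will be derived.

Let $K$ be the graph consisting of an edge with a loop at one end, so that $\hom(G,K)$ is the number $i(G)$ of independent sets of $G$. For $Q=\sum_j c_jx^j$ with non-negative integer coefficients, let $H_Q$ be the disjoint union of $c_j$ copies of the direct power $K^j$ for each $j$. Here $K^0$ is one vertex with a loop. The graph $H_Q$ has $Q(2)$ vertices, and we regard it as a language with one binary relation.

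\begin{thm}\label{Examples}
Let $p$ be a prime.
\begin{itemize}
\item[(i)] If $Q$ has no root modulo $p$, then $\hom(G,H_Q)$ is never divisible by $p$.
\item[(ii)] If $Q$ is not constant as a function on $\Fp$, then \#$_p$CSP($H_Q$) is \#$_p$P-complete. This hypothesis holds whenever $Q\in\Pol_q$ and $q<p$.
\item[(iii)] For every $k\geq3$ there is a $Q$ such that $\hom(G,H_Q)$ is never divisible by $k$, and \#$_k$CSP($H_Q$) is \#$_k$P-complete.
\end{itemize}
\end{thm}

\begin{proof}
We have $\hom(G,H_Q)=\prod_C Q(i(C))$, where $C$ runs over the connected components of $G$. This proves (i).

For (ii), let $G_j$ be obtained from $G$ by adding a clique of $j\geq1$ new vertices, each joined to all of $G$. It is connected and $i(G_j)=i(G)+j$. The oracle therefore gives $Q(i(G)+j)\bmod p$ for $j=1,\ldots,p$. These values determine $i(G)\bmod p$, because a non-constant function on $\Fp$ is not invariant under any non-zero translation. Finding $i(G)\bmod p$ is \#$_p$P-complete \cite[Theorem 3.6]{Fab08}. If $Q\in\Pol_q$ and $q<p$, then the degree and coefficients of $Q$ are less than $p$, so $Q$ is not constant on $\Fp$.

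For (iii), if $k$ is a power of two take $Q=2x+1$. The count is always odd, and its value on $G_1$ modulo 4 gives $i(G)\bmod2$. Otherwise choose an odd prime $p\mid k$, and take $Q$ congruent to $x^{p-1}+1$ modulo $p$ and to $x$ modulo the other primes dividing $k$. In both cases the count is never divisible by $k$, and the oracle evaluates any \#P function modulo each prime $\ell\mid k$. As in \cite{BG92}, the base $\ell$ digits of $f\in$ \#P are the residues modulo $\ell$ of the \#P functions $\binom{f}{\ell^j}$, by Lucas' theorem. The Chinese remainder theorem then gives $f\bmod k$.
\end{proof}

\begin{ex}
For every prime $p\equiv3\pmod4$, the five-vertex graph $H_{x^2+1}$ has a trivial zero test and a \#$_p$P-complete residue. The same holds for counting the collisions of a Boolean formula $\phi$, that is, the pairs $(x,y)$ with $\phi(x)=\phi(y)$. If $a$ of the $2^n$ assignments satisfy $\phi$, there are $a^2+(2^n-a)^2\not\equiv0\pmod p$ collisions. Adding one satisfying assignment changes this number by $4a+2-2^{n+1}$, which reveals $a\bmod p$.
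\end{ex}

We turn to the second family.

\begin{defn}
A betweenness space, or simply a space, is a finite non-empty set with a ternary relation $B$ such that $B(x,x,y)$ and $B(x,y,y)$ always hold, and $B(x,y,x)$ holds only if $x=y$.
\end{defn}

Non-empty subsets and direct products of spaces are spaces. A space is \emph{prime} if it has at least two points and is not isomorphic to a product of two spaces with at least two points each. Every space is a product of primes, the one-point space being the empty product.

\begin{thm}\label{Base}
Let $(X,B)$ be a disjoint union of spaces, at least one of which has more than one point. There is a $Q\in\Pol_{|X|}$ such that $Q\circ f\leq_p Z_{\{B\}}$ for every prime $p>|X|$ and every $f\in$ \#P.
\end{thm}

We need three lemmas. A \emph{pointed} structure has a list of $r$ distinguished elements, which homomorphisms must respect. A gadget $J$ is a pointed structure, and its function on a structure $A$ is $a\mapsto\hom(J,(A;a))$. The first lemma is Lov\'asz's counting argument \cite{Lov67}; versions modulo a prime appear in \cite{FJ15,GLS18,BK22}.

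\begin{lem}\label{Lovasz}
Let $A_1,\ldots,A_s$ be pairwise non-isomorphic finite pointed structures of the same type. Over any field in which all the numbers $|\Aut A_i|$ are non-zero, the functions $J\mapsto\hom(J,A_i)$ are linearly independent.
\end{lem}

\begin{proof}
Let $\inj$ count injective homomorphisms. Then $\hom(J,A)=\sum_\theta\inj(J/\theta,A)$, where $\theta$ runs over the partitions of $J$. By induction on $|J|$, an identity $\sum_ic_i\hom(J,A_i)=0$ implies $\sum_ic_i\inj(J,A_i)=0$. Among the $A_i$ with $c_i\neq0$, choose $A_j$ with the largest total number of elements and tuples. An injective homomorphism from $A_j$ to any of them is an isomorphism. So $J=A_j$ gives $c_j|\Aut A_j|=0$, a contradiction.
\end{proof}

The next proof adapts the convexity argument for unique factorisation of Cartesian products of graphs and metric spaces \cite{HIK11,Tar92}.

\begin{lem}\label{Factor}
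Every isomorphism $\psi$ between two products of prime spaces is given by a bijection between their factors, together with an isomorphism from each factor to its partner.
\end{lem}

\begin{proof}
Call a set \emph{convex} if it contains $y$ whenever it contains $x$ and $z$ and $B(x,y,z)$ holds. A \emph{line} in a product is obtained by fixing every coordinate but one. Lines are convex, by the last axiom. If $y$ agrees in each coordinate with $x$ or with $z$ then $B(x,y,z)$ holds, so every convex set is the product of its projections.

The image of a line $L$ is convex and prime, so it is contained in a line $L'$. Likewise $\psi^{-1}(L')$ is contained in a line, which must be $L$. Hence $\psi$ maps lines onto lines. Fix a point $o$. The lines through $o$ and $\psi(o)$ give a bijection $\sigma$ between the factors, and an isomorphism $\psi_i$ from factor $i$ to factor $\sigma(i)$.

Let $L$ be the line through $o$ in direction $i$, and let $x$ be any point. The point $y\in L$ with $y_i=x_i$ satisfies $B(x,y,z)$ for all $z\in L$. No other $y'\in L$ has this property, since $B(x,y',y)$ forces $y'_i=x_i$. This description of $y$ is preserved by isomorphisms. Therefore $\psi(x)_{\sigma(i)}=\psi(y)_{\sigma(i)}=\psi_i(x_i)$.
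\end{proof}

Bulatov and Kazeminia \cite{BK22} combine Lov\'asz's argument with the factorisation of graph products in order to pin vertices. Here the same combination shows that a single gadget can take any prescribed values.

\begin{lem}\label{Universal}
Let $Y_1,\ldots,Y_s$ be prime spaces with $r$ distinguished elements, pairwise non-isomorphic as pointed structures, each with fewer than $p$ points. For every $c\in\Fp^s$ there is a gadget $J$ with $\hom(J,Y_i)\equiv c_i\pmod p$ for all $i$.
\end{lem}

\begin{proof}
Write $y_i(J)=\hom(J,Y_i)\bmod p$. For $0\leq e_i<p$, the monomial $\prod_iy_i^{e_i}$ counts homomorphisms to the pointed product $\prod_iY_i^{e_i}$. By Lemma \ref{Factor} these products are pairwise non-isomorphic, and their automorphism groups have orders $\prod_ie_i!\,|\Aut Y_i|^{e_i}$, which are prime to $p$. So the monomials are linearly independent functions of $J$, by Lemma \ref{Lovasz}. It follows that $\prod_i\bigl(1-(y_i-c_i)^{p-1}\bigr)$ is non-zero at some $J$, and this $J$ is as required.
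\end{proof}

\begin{proof}[Proof of Theorem \ref{Base}]
Let the spaces making up $X$ be $X_1,\ldots,X_t$, where $X_j$ is a product of $\omega_j$ primes, and put $Q(x)=\sum_jx^{\omega_j}$. This polynomial is not constant, and $Q(2)\leq\sum_j|X_j|=|X|$.

On a prime space $Y$ with $|Y|\leq|X|$, consider the functions
\[
g(a,b)=\frac{[a\neq b]}{|Y|(|Y|-1)},\qquad
h(y_1,y_2,y_3;c_1,c_2,c_3)=[y_i=c_i\text{ for some }i],
\]
where square brackets denote an indicator. They are invariant under isomorphism. By Lemma \ref{Universal}, each is implemented modulo $p$ by one gadget which works on all such $Y$ at once.

As \#3SAT is parsimoniously complete for \#P \cite{Val79}, we may assume that $f(\phi)$ is the number of satisfying assignments of a 3-CNF formula $\phi$. Take the variables of $\phi$ and two more, $a$ and $b$, representing false and true. Impose $g(a,b)$, and $h(y,y,y;a,b,b)$ for every variable $y$ of $\phi$. For a clause on $y_1,y_2,y_3$ impose $h(y_1,y_2,y_3;c_1,c_2,c_3)$, where $c_i$ is $b$ for a positive literal and $a$ for a negative one. Substitute the gadgets.

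On each prime $Y$ with $|Y|\leq|X|$, the resulting instance has $f(\phi)$ solutions modulo $p$. So on $X_j$ it has $f(\phi)^{\omega_j}$ solutions modulo $p$. Finally add $B(a,a,v)$ for every variable $v$, including those inside gadgets. These constraints say exactly that all variables take values in the same $X_j$. The number of solutions on $X$ is therefore congruent to $Q(f(\phi))$.
\end{proof}

\section{The classes Mod$_p$CSP}

We now reduce a problem covered by Theorem \ref{Base} to an arbitrary language which is not strongly balanced. The reductions must not enlarge the domain, since its size is what bounds $Q(2)$.

We write $A^{\circ s}$ for the entrywise $s$th power of a matrix. An \emph{exponential sum} is a function $t\mapsto\sum_ic_i\lambda_i^t$ with finitely many terms and all $\lambda_i>0$. By the Vandermonde determinant, an exponential sum which vanishes at every positive integer vanishes at every real number.

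Call a non-negative matrix $M$ on $D\times D$ \emph{unbalanced} if, for some $a,b\in D$, its submatrix on $\{a,b\}\times\{a,b\}$ is a non-singular $2\times2$ matrix with positive entries. Balance conditions on two single variables were considered by Cai, Chen and Lu \cite{CCL16}.

\begin{lem}\label{Binary}
A language which is not strongly balanced implements an unbalanced matrix.
\end{lem}

\begin{proof}
Let $R(u,v,w)$ witness the failure of strong balance. It is the support of an implemented function $g\geq0$. The matrices $A_t(u,v)=\sum_{w:R(u,v,w)}g(u,v,w)^t$ all have the same support, and they are implemented when $t$ is a positive integer. Two non-orthogonal rows of $A_0$ contain a non-zero $2\times2$ minor. This minor is an exponential sum in $t$, so some implemented matrix $A=A_t$ has two rows which are neither orthogonal nor proportional.

Put $\Phi=AA^{\mathsf T}$. For tuples $z,z'$ indexing non-zero rows, let
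\[
C(z,z')=\frac{\Phi(z,z')^2}{\Phi(z,z)\Phi(z',z')}\in[0,1].
\]
Among the pairs with $0<C(u,u')<1$, choose one whose first difference occurs at the latest possible position $i$. Put $a=u_i$ and $b=u'_i$. For $s\in\{1,2\}$ and real $t$, define
\[
M_{s,t}(x,y)=\sum\Phi(z,z')^{2s}\bigl(\Phi(z,z)\Phi(z',z')\bigr)^t ,
\]
summed over the indices $z,z'$ of non-zero rows which agree before position $i$ and have $z_i=x$, $z'_i=y$. This matrix is symmetric and is positive on $\{a,b\}\times\{a,b\}$. It is implemented when $t$ is a positive integer.

At $t=-s$ the summands are $C(z,z')^s$. Those contributing to a diagonal entry are 0 or 1, by the choice of $i$. Thus $M_{1,-1}$ and $M_{2,-2}$ have the same diagonal, while $M_{1,-1}(a,b)>M_{2,-2}(a,b)>0$. For at least one $s$, the minor on $\{a,b\}$ is therefore non-zero at $t=-s$. Being an exponential sum in $t$, it is also non-zero at some positive integer.
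\end{proof}

The next lemma makes our bound on the primes independent of the language. The use of a sixth power comes from Dyer and Richerby's proof that strong balance is decidable \cite{DR13}.

\begin{lem}\label{Finite}
For each finite set $D$ there is a finite list of unbalanced integer matrices such that every language on $D$ which is not strongly balanced implements one of them.
\end{lem}

\begin{proof}
Let $\mathbf D=(D,\F)$, and let $M$ be the function of a gadget $J$ with two terminals. It is unbalanced at $a,b$ exactly when
\[
M(a,a)M(a,b)M(b,a)M(b,b)\bigl(M(a,a)M(b,b)-M(a,b)M(b,a)\bigr)\neq0.
\]
The left side is $\hom(J,(\mathbf D^6;u,v))-\hom(J,(\mathbf D^6;u,v'))$, where
\[
u=(a,a,b,b,a,b),\quad v=(a,b,a,b,a,b),\quad v'=(a,b,a,b,b,a).
\]
By Lemma \ref{Lovasz} over $\mathbb Q$, such a $J$ exists if and only if no automorphism of $\mathbf D^6$ maps $(u,v)$ to $(u,v')$.

Let $R$ be the set of homomorphisms from $\mathbf D^6$ to $\mathbf D$. The automorphisms of $\mathbf D^6$ are the bijections whose six coordinate maps lie in $R$. Hence $R$ alone determines whether $\F$ implements an unbalanced matrix.

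View $R$ as a relation of arity $|D|^6$. It is implemented by $\F$, using the gadget $\mathbf D^6$ with every element a terminal. A map $D^6\to D$ belonging to $R$ preserves $R$, since $R$ is a conjunction of constraints from $\F$. Conversely, a map which preserves $R$ belongs to $R$, as we see by applying it to the six projections. So the languages $\{R\}$ and $\F$ give rise to the same set $R$.

If $\F$ is not strongly balanced, Lemma \ref{Binary} now shows that $\{R\}$ implements an unbalanced matrix. Choose one for each of the finitely many relations $R$ which arise in this way. Anything implemented by $\{R\}$ is implemented by $\F$.
\end{proof}

We next merge proportional rows, as is usual for partition functions \cite{BG05}. Working modulo $p$ lets us cancel the vertex weights which this creates.

\begin{lem}\label{Twins}
Let $M$ be an unbalanced integer matrix on $D$. There are a set $X$ with $|X|\leq|D|$ and a symmetric positive definite rational matrix $N$ on $X$ such that:
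\begin{itemize}
\item[(i)] the diagonal entries of $N$ are 1, and the other entries lie in $[0,1)$ and are not all zero;
\item[(ii)] $Z_{\{N\}}\leq_pZ_{\{M\}}$ for all but finitely many primes $p$.
\end{itemize}
\end{lem}

\begin{proof}
Let $S$ index the non-zero rows of $M$. Define $C$ on $S\times S$ from $\Phi=MM^{\mathsf T}$ as in Lemma \ref{Binary}, and extend it by zero. For large $p$ it is implemented modulo $p$, as $\Phi(x,y)^2(\Phi(x,x)\Phi(y,y))^{p-2}$.

Let $X$ be the set of classes of proportional rows in $S$. The value of $C$ depends only on these classes, so $C^{\circ j}$ induces a matrix $N$ on $X$ which satisfies (i). Fix $j$ large enough that $N$ is strictly diagonally dominant, and hence positive definite.

Let $W$ be the diagonal matrix of class sizes. For large $p$ the matrix $NW$ is invertible modulo $p$; let $e$ be its order. The matrix power $(C^{\circ j})^e$ vanishes outside $S\times S$ and induces $(NW)^eW^{-1}\equiv W^{-1}$ on $X$. Its diagonal is therefore a unary function congruent to zero outside $S$, and to the reciprocal of the class size on $S$.

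Given an instance over $\{N\}$, replace $N$ by $C^{\circ j}$ and apply this unary function to every variable. The unary weights cancel the number of ways of lifting an assignment from $X$ to $S$, which proves (ii).
\end{proof}

We use the following form of strong approximation without proof. See also \cite{MVW84}.

\begin{thm}[Nori {\cite[Theorem 5.1]{Nor87}}]\label{Nori}
Let $\Gamma$ be a finitely generated subgroup of $\mathrm{GL}_n(\mathbb Q)$, with Zariski closure $\G$. For all but finitely many primes $p$, the reduction of $\Gamma$ modulo $p$ contains every element of order $p$ in $\G(\Fp)$.
\end{thm}

A unipotent $n\times n$ integer matrix has order dividing $p$ modulo any prime $p\geq n$. So if such a matrix lies in $\G$, then modulo each sufficiently large prime it is congruent to an element of $\Gamma$. This allows us to replace a limit over the real numbers by a gadget modulo $p$.

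\begin{lem}\label{Metric}
Let $N$ and $X$ be as in Lemma \ref{Twins}. There is a relation $B$ on $X$ which satisfies the hypothesis of Theorem \ref{Base}, and which $\{N\}$ implements modulo all but finitely many primes.
\end{lem}

\begin{proof}
Let $n=|X|$. The weight of a walk in $X$ is the product of the entries of $N$ along it. Let $\rho(x,y)$ be the largest weight of a walk from $x$ to $y$. It is attained by a walk of length exactly $n$, since cycles can be removed and loops of weight 1 added. The function $\rho$ is symmetric, and
\[
\rho(x,x)=1,\qquad \rho(x,y)<1\ \text{ for }x\neq y,\qquad \rho(x,y)\rho(y,z)\leq\rho(x,z).
\]
So $\Omega=\{(x,y):\rho(x,y)>0\}$ is an equivalence relation, and $-\log\rho$ is a metric on each class. Let
\[
B=\{(x,y,z):\rho(x,y)\rho(y,z)=\rho(x,z)>0\}.
\]
Then $(X,B)$ is the disjoint union of the classes, and each class is a betweenness space. Some class has more than one point, because $N$ is not diagonal.

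\emph{A group of gadgets.} For positive integers $j$ and $l$, put $T_{j,l}=\bigl((N^{\circ j})^n\bigr)^{\circ l}$. These matrices are implemented by $\{N\}$ and have support $\Omega$. They are positive definite, by the Schur product theorem. For a matrix $T$ with support $\Omega$, define two matrices with rows and columns indexed by $\Omega$:
\begin{align*}
\alpha(T)_{(x,y),(x',z)}&=[x=x']\,T(y,z),\\
\delta(T)_{(x,y),(x',z)}&=[x=x']\,[y=z]\,T(x,y).
\end{align*}
All the matrices $\alpha(T_{j,l})$ and $\delta(T_{j,l})$ are rational, symmetric and positive definite. Let $\G$ be the Zariski closure in $\mathrm{GL}_\Omega(\mathbb C)$ of the group they generate.

Finitely many of them generate a dense subgroup. Indeed, if $A$ is positive definite, any polynomial in the entries of $A^t$ is an exponential sum in $t$. An algebraic group containing $A$ therefore contains all its real powers, so $A$ lies in the identity component. Thus every subset of our generators gives a group with connected, and hence irreducible, closure. Choose a finite subset whose closure has the largest dimension. Adding another generator cannot enlarge this closure, so it is $\G$. Let $\Gamma$ be the group generated by this subset.

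\emph{A unipotent element.} Suppose that a polynomial in the entries of a matrix $T$ vanishes at every $T_{j,l}$. For fixed $j$ its value is an exponential sum in $l$, so it also vanishes at $T_{j,l}$ for all real $l>0$. The entries of $(N^{\circ j})^n$ are sums of $j$th powers of walk weights, and so
\[
\lim_{j\to\infty}T_{j,\,s/j}=\rho^{\circ s}\qquad(s>0).
\]
The polynomial therefore vanishes at $\rho^{\circ s}$. Apply this to the equations of $\G$ composed with $\alpha$ or with $\delta$. It follows that $\alpha(\rho^{\circ s})$ and $\delta(\rho^{\circ s})$ lie in $\G$ whenever they are invertible. The second is always invertible, and the first is invertible for large $s$, since it tends to the identity.

Hence, for large $s$, the group $\G$ contains $\delta(\rho^{\circ s})\,\alpha(\rho^{\circ s})\,\delta(\rho^{\circ s})^{-1}$. The entry of this matrix at $(x,y),(x',z)$ is
\[
[x=x']\left(\frac{\rho(x,y)\rho(y,z)}{\rho(x,z)}\right)^{s}.
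\]
As $s\to\infty$ it tends to the matrix $U$ with entries $[x=x']\,B(x,y,z)$. Now $B(x,y,y)$ holds for $(x,y)\in\Omega$, and $B(x,y,z)$ with $y\neq z$ implies $\rho(x,z)<\rho(x,y)$. So $U$ is triangular with unit diagonal when $\Omega$ is ordered by decreasing $\rho$. In particular it is invertible, and is a unipotent integer matrix in $\G$.

\emph{Reduction modulo $p$.} By Theorem \ref{Nori}, for large $p$ the matrix $U$ is congruent to an element of $\Gamma$. The reduction of $\Gamma$ is a finite group, so $U$ is congruent to a non-empty product of generators, with no inverses.

For any such product, the entry at $(x,y),(x,z)$ is $h(x,y,z)$ for an implemented function $h$ which vanishes unless $(y,z)\in\Omega$. This is true of the generators, and matrix multiplication corresponds to forming $\sum_wh(x,y,w)h'(x,w,z)$. For the product congruent to $U$ we obtain
\[
B(x,y,z)\equiv h(x,y,z)\,T_{1,1}(x,y)^{p-1}\pmod p
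\]
on all of $X^3$, provided that the non-zero entries of $T_{1,1}$ are units modulo $p$.
\end{proof}

\begin{thm}\label{Simulation}
For every $q\geq2$ there is a number $p_0(q)>q$ with the following property. For every language $\F$ on at most $q$ elements which is not strongly balanced, there is a $Q\in\Pol_q$ such that, for all primes $p\geq p_0(q)$:
\begin{itemize}
\item[(i)] $Q\circ f\leq_pZ_\F$ for every $f\in$ \#P;
\item[(ii)] if $Q$ has a root modulo $p$, then Mod$_p$CSP($\F$) is Mod$_p$P-complete.
\end{itemize}
\end{thm}

\begin{proof}
By Lemma \ref{Finite}, the language $\F$ implements a matrix $M$ from a finite list depending only on $q$. For each $M$ on the list, fix $N$, $B$ and $Q$ using Lemmas \ref{Twins} and \ref{Metric} and Theorem \ref{Base}. Choose $p_0(q)>q$ above all the primes excluded in this process. Then
\[
Q\circ f\;\leq_p\;Z_{\{B\}}\;\leq_p\;Z_{\{N\}}\;\leq_p\;Z_{\{M\}}\;\leq_p\;Z_\F .
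\]

For (ii), let $\xi\in\{0,\ldots,p-1\}$ be a root. As $p>q$, the polynomial $Q$ is not constant on $\Fp$, so $Q(\xi+c)\not\equiv0$ for some positive integer $c$. Given $f\in$ \#P, apply (i) to the \#P function $\xi+cf^{p-1}$. The resulting count is non-zero modulo $p$ exactly when $f$ is. Membership of Mod$_p$P is immediate.
\end{proof}

We take $p_0$ to be non-decreasing. Since $\Pol_3=\{x,x+1\}$, on at most three elements part (i) gives $f\leq_pZ_\F$ for every $f\in$ \#P and every prime $p\geq p_0(3)$. This fails on four elements for every odd prime, because $\hom(G,H_{x^2})$ is always a square. For larger domains we have the following bound.

\begin{cor}\label{Density}
Let $q\geq3$, and let $\F$ be a language on at most $q$ elements which is not strongly balanced. The primes $p$ for which Mod$_p$CSP($\F$) is Mod$_p$P-complete have lower density at least $1/\lfloor\log_2(q-1)\rfloor$.

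If $q=2^d+1$ with $d$ a power of two, or $q=2^\ell-1$ with $\ell$ prime, then there is such a language whose zero test is trivial outside a set of primes of exactly this density, although its residue is \#$_p$P-complete for every prime $p>q$.
\end{cor}

\begin{proof}
Take $Q$ from Theorem \ref{Simulation}. If $Q(0)=0$, it has a root modulo every prime. Otherwise $2^{\deg Q}+1\leq q$. Take an irreducible factor of $Q$ over $\mathbb Q$, of degree $e\leq\lfloor\log_2(q-1)\rfloor$. In the Galois group of its splitting field the stabiliser of a root has index $e$, so at least a fraction $1/e$ of the elements fix some root. By Chebotarev's density theorem, $Q$ has a root modulo a set of primes of density at least $1/e$.

For sharpness take $H_Q$ with $Q=x^d+1$ or $Q=1+x+\cdots+x^{\ell-1}$. It has $q$ vertices, and it is not strongly balanced, as its adjacency matrix shows. Apart from finitely many primes, these cyclotomic polynomials have roots exactly when $p\equiv1\pmod{2d}$ and $p\equiv1\pmod\ell$ respectively. The densities are $1/d$ and $1/(\ell-1)$, and Theorem \ref{Examples} gives the rest.
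\end{proof}

Finally, we put the examples and the lower bound together.

\begin{thm}\label{Main}
Let $q\geq2$, and let $p\geq p_0(q)$ be prime.
\begin{itemize}
\item[(i)] Suppose that $q<m(p)$, and let $\F$ be any language on at most $q$ elements. Then Mod$_p$CSP($\F$) is in P if $\F$ is strongly balanced, and is Mod$_p$P-complete otherwise. In both cases \#$_p$CSP($\F$) is Turing reducible to it in polynomial time.
\item[(ii)] Suppose that $q\geq m(p)$. Then there is a graph $H$ on $m(p)$ vertices such that $\hom(G,H)$ is never divisible by $p$, and \#$_p$CSP($H$) is \#$_p$P-complete.
\end{itemize}
For a set of primes of density one, the conclusion of (i) holds on all domains of fewer than $m(p)$ elements, and the conclusion of (ii) also holds.
\end{thm}

\begin{proof}
In (i), a strongly balanced language can be counted exactly, by Theorem \ref{Exact}. For any other language, the polynomial given by Theorem \ref{Simulation} has a root modulo $p$, because $q<m(p)$. So the zero test is Mod$_p$P-complete, and an oracle for it evaluates every function in \#$_p$P.

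In (ii), take $Q\in\Pol_{m(p)}$ with no root modulo $p$. Then $Q(2)=m(p)<p$, and Theorem \ref{Examples} applies to $H_Q$.

For the last statement it suffices that $p\geq p_0(m(p))$. For each fixed $q$, this holds for all but finitely many primes with $m(p)\leq q$. If instead $m(p)>q\geq5$, then $x^2+c$ has a root modulo $p$ for $1\leq c\leq q-4$, so every prime up to $q-4$ is a square modulo $p$. The density of such $p$ tends to zero as $q$ grows.
\end{proof}

\end{document}
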